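# SUFFICIENCY NEAR EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a classical or quantum state space with $n\ge3$ letters, a regret function that satisfies sufficiency is known to be proportional to information divergence. We ask how much of the state space this theorem needs, and classify the regrets that satisfy sufficiency on any given open convex set of faithful states. The theorem fails on every ball of radius less than $\frac12n^{-n/2-1}$ in trace distance, and it holds on suitably centered balls of radius $n^{-(1/2+o(1))n}$. In the classical case we find the critical radius for every center, and we show that the stronger data processing inequality restores uniqueness on every ball. In the quantum case it does not. For any Hamiltonian that is not a multiple of the identity, free energy plus a small multiple of ergotropy generates a different Bregman divergence that satisfies data processing for states near the Gibbs state.

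## 1. INTRODUCTION

Information divergence is unchanged by sufficient transformations. Jiao, Courtade, No, Venkat and Weissman [1] proved that on three or more letters its multiples are the only Bregman divergences with this property. Harremoës [2, Thm. 4] connected this result to local scoring rules and extended it to quantum systems. He later showed that sufficiency and the data processing inequality are equivalent for regrets of continuous convex functions, on finite dimensional $C^*$-algebras with three orthogonal states [3]. See [4] for a recent review. In all these results the condition is imposed on the whole state space.

In thermodynamics one often controls only states near equilibrium. The derivation of the formula for extractable energy in [2, Sec. 5.3] assumes that all states are near that of the heat bath. The uniqueness theorem behind it, however, is proved by evaluating the regret at pure states. This raises the question of whether the theorem can be improved so that it only involves a neighborhood of equilibrium.

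We first classify the regrets that satisfy sufficiency on an open convex set of faithful states. Besides entropy there are logarithmic terms, constrained by additive relations between eigenvalues. In the quantum case there are also terms linear in the eigenvalues, constrained by multiplicative relations. Next we bound the size of a ball on which the extra terms disappear. Finally we show that some of the quantum terms survive even the data processing inequality.

Several ingredients have a history. Logarithmic terms appear next to Shannon entropy in the generalized fundamental equation of information on the full open triangle [5], and in the additive entropies of Gorban and Karlin [6]. We use the structure of sufficient channels due to Mosonyi and Petz [7], which extends work of Koashi and Imoto [8]. We also use the monotone quadratic forms of Petz [9] and of Lesniewski and Ruskai [10], and the ill-conditioned matrices of Alon and Vũ [11].

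The longer proofs are collected in the appendix.

## 2. STATE SPACE

Throughout, $n\ge3$. In the *classical case* the state space $\mathcal S$ is the simplex on $n$ letters, a channel is a stochastic matrix, and $\lambda_i(\rho)$ is the probability of letter $i$. In the *quantum case* $\mathcal S$ is the set of density matrices on $\mathbb C^n$, a channel is a completely positive trace preserving map of $\mathcal S$ into itself, and $\lambda_1(\rho)\ge\dots\ge\lambda_n(\rho)$ are the eigenvalues of $\rho$. We identify classical states with diagonal matrices. A stochastic matrix extends to a quantum channel that first measures in the given basis.

A state is *faithful* if all $\lambda_i(\rho)>0$. A *domain* is a non-empty, convex, relatively open set of faithful states. For any state $\gamma$, faithful or not, and any $r>0$, the ball
$$U_r(\gamma)=\{\rho\text{ faithful}:\tfrac12\|\rho-\gamma\|_1<r\}$$
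is a domain. We write $\gamma_i=\lambda_i(\gamma)$. For an index set $I$ and $a\in\mathbb R^n$ we put $a(I)=\sum_{i\in I}a_i$ and $\lambda_I(\rho)=\sum_{i\in I}\lambda_i(\rho)$.

## 3. OPTIMIZATION

The optimal mean payoff in a decision problem is a convex function $F$ of the state. We allow any finite convex function on a domain and do not assume differentiability. As in [3, Eq. (2)], the *regret* is
$$D_F(\rho,\sigma)=F(\rho)-F(\sigma)-F'(\sigma;\rho-\sigma),$$
where $F'$ is the one-sided directional derivative. For differentiable $F$ this is the Bregman divergence.

Three examples will be important. The function $\operatorname{tr}\rho\ln\rho$ generates information divergence $D(\rho\|\sigma)$. The function $-\ln\det\rho$ generates the Itakura–Saito, or log-determinant, divergence. The third example is the *ergotropy* [12] of a Hamiltonian $H$ with eigenvalues $E_1\le\dots\le E_n$. This is the energy that can be extracted by unitary operations,
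$$W(\rho)=\max_u\operatorname{tr}H(\rho-u\rho u^*)=\operatorname{tr}H\rho-\sum_iE_i\lambda_i(\rho).\tag{1}$$

## 4. SUFFICIENCY

A channel $\Phi$ is *sufficient* for a set of states if there is a channel $\Psi$ such that $\Psi\Phi$ fixes each of them.

**Definition 1.** The regret $D_F$ is *monotone on* the domain $U$ if
$$D_F(\Phi\rho,\Phi\sigma)\le D_F(\rho,\sigma)$$
for all channels $\Phi$ and all states with $\rho,\sigma,\Phi\rho,\Phi\sigma\in U$. It *satisfies sufficiency on* $U$ if the two sides are equal whenever these four states lie in $U$ and $\Phi$ is sufficient for $\{\rho,\sigma\}$.

The channels need not map all of $U$ into itself. Monotonicity implies sufficiency, as one sees by applying it to $\Phi$ and to $\Psi$.

**Lemma 2.** *The regret $D_F$ satisfies sufficiency on $U$ if and only if $F\circ\Phi-F$ is affine on $C$ whenever $C\subseteq U$ is convex, $\Phi(C)\subseteq U$ and $\Phi$ is sufficient for $C$. It is enough to consider segments $C$.*

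*Proof.* Put $G=F\circ\Phi-F$. Equality of the two regrets means that $G(\rho)-G(\sigma)=G'(\sigma;\rho-\sigma)$. This holds if $G$ is affine on the segment from $\sigma$ to $\rho$. Conversely, replacing $\rho$ by $\sigma+t(\rho-\sigma)$ in this equation shows that $G$ is affine on the segment. ∎

The next definition records the ways in which a state in $U$ can contain a block $\operatorname{diag}(x,y)\otimes\omega$.

**Definition 3.** An ordered pair of indices $(i,k)$ has *type* $(x,y)$ in $U$ if there are a state $\rho\in U$, $2m\ge2$ distinct indices $i_1=i,\ k_1=k,\ i_2,k_2,\dots,i_m,k_m$, and a probability vector $\omega$ such that
$$\lambda_{i_s}(\rho)=x\omega_s,\qquad\lambda_{k_s}(\rho)=y\omega_s\qquad(s=1,\dots,m).$$

A pair has many types, since $\rho$ ranges over $U$.

**Theorem 4.** *Let $F$ be convex on a domain $U$. Then $D_F$ satisfies sufficiency on $U$ if and only if, up to an affine function,*
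$$F(\rho)=\sum_{i=1}^nf_i(\lambda_i(\rho)),\qquad f_i(x)=c\,x\ln x-a_i\ln x+b_ix,\tag{2}$$
*where $c\in\mathbb R$ and $a,b\in\mathbb R^n$ satisfy the following conditions.*

* **(A)** *If $\lambda_I(\rho)=\lambda_K(\rho')$ for some $\rho,\rho'\in U$, then $a(I)=a(K)$.*
* **(B)** *In the classical case $b=0$. In the quantum case $b_i-b_k=b_j-b_l$ whenever $(i,k)$ and $(j,l)$ have a type in common.*

*If $a=0$ and $b$ is constant, then $D_F=cD$. Otherwise $D_F$ is not proportional to $D$ on any subdomain.*

## 5. APPLICATIONS

### 5.1 Statistics

Suppose that a forecaster knows the state to within distance $r$. On the ball of radius $1/(2n)$ around the uniform distribution, the probability of an event determines its cardinality. Hence $a=(1,\dots,1)$ satisfies (A), and the Itakura–Saito divergence satisfies sufficiency on this ball. We now ask how large $r$ must be to exclude all such examples.

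**Definition 5.** A domain is *rigid* if every regret that satisfies sufficiency on it is proportional to information divergence. The *critical radius* $R(\gamma)$ is the infimum of those $r$ for which $U_r(\gamma)$ is rigid.

By Theorem 4, a domain that contains a rigid domain is rigid. In particular
$$R(\gamma')\le R(\gamma)+\tfrac12\|\gamma-\gamma'\|_1.\tag{3}$$

**Theorem 6.** *Put*
$$\delta(\gamma)=\tfrac12\min_M\|M\lambda(\gamma)\|_\infty,$$
*where $M$ ranges over the invertible $n\times n$ matrices with entries in $\{-1,0,1\}$. In the classical case $R(\gamma)=\delta(\gamma)$. In the quantum case $R(\gamma)\ge\delta(\gamma)$, with equality if $\gamma$ is maximally mixed or has rank at most $n-3$.*

If all $\gamma_i$ are multiples of $1/N$, then $\delta(\gamma)\ge1/(2N)$. Taking $M$ to be the identity, we get $R=1/(2n)$ at the maximally mixed state, in both cases. For the classical state proportional to $(1,2,4,\dots,2^{n-1})$, the rows $e_i-\sum_{j<i}e_j$ give $R=1/(2^{n+1}-2)$. The best centers have a much smaller radius.

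**Theorem 7.** *In both the classical and the quantum case, $R(\gamma)\ge\frac12n^{-n/2-1}$ for every state $\gamma$, and*
$$\inf_{\gamma\text{ faithful}}R(\gamma)=n^{-(1/2+o(1))n}\qquad(n\to\infty).$$

*Proof.* Every admissible $M$ has $|\det M|\ge1$. Cramer's rule and Hadamard's inequality give $\gamma_i\le n^{n/2}\|M\lambda(\gamma)\|_\infty$. Summing over $i$ and using Theorem 6 gives the lower bound.

Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix of zeros and ones. Alon and Vũ [11] proved that $\chi(m)=m^{(1/2+o(1))m}$. Take an extremal matrix $M_0$ for $m=n-3$, and let $y$ be a column of $M_0^{-1}$ that contains an extremal entry. Write $y=S|y|$, where $S$ is a diagonal matrix of signs. Put
$$p=(|y|/\|y\|_1,0,0,0),\qquad M=(M_0S)\oplus\mathrm{Id}_3.$$
Then $\|Mp\|_\infty=1/\|y\|_1\le1/\chi(m)$. Reordering the entries of $p$ does not change $\delta$, so Theorem 6 gives $R(\operatorname{diag}p)\le1/(2\chi(m))$ in both cases. By (3), the same bound holds for the infimum over faithful centers. ∎

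### 5.2 Information theory

On the whole state space, sufficiency and monotonicity select the same regrets [3]. On small domains they do not.

**Theorem 8.** *If $D_F$ is monotone on a domain $U$, then $a=0$ in (2). Consequently $D_F$ is proportional to information divergence in the classical case, and also in the quantum case if $U$ contains the maximally mixed state.*

At every other faithful quantum state there are further solutions. Consider the following condition, in which the indices need not be distinct:
$$b_i-b_k=b_j-b_l\quad\text{whenever}\quad\gamma_i/\gamma_k=\gamma_j/\gamma_l.\tag{4}$$
It is always satisfied by $b_i=\ln\gamma_i$.

**Theorem 9.** *Let $\gamma$ be a faithful quantum state and let $b$ satisfy (4). There are $r>0$ and $c_0$ such that for every $c>c_0$ the function*
$$F(\rho)=c\operatorname{tr}\rho\ln\rho+\sum_ib_i\lambda_i(\rho)\tag{5}$$
*is smooth and strictly convex on $U_r(\gamma)$, and $D_F$ is monotone on $U_r(\gamma)$.*

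*Conversely, suppose that no three distinct eigenvalues of $\gamma$ form a geometric progression. Then every regret that is monotone on a ball around $\gamma$ is generated by a function (5) in which $b$ satisfies (4).*

For a generic $\gamma$ the ratios $\gamma_i/\gamma_k$ with $i\ne k$ are all different, so every $b$ satisfies (4). The germs of monotone regrets at $\gamma$ then span a space of dimension exactly $n$. In the classical case the dimension is one.

### 5.3 Statistical mechanics

Let $\gamma\propto\exp(-H/k_BT)$ be a Gibbs state with $0<T<\infty$. Consider an agent who has access to the heat bath with probability $1-\varepsilon$, and who can otherwise only apply unitary operations. The mean extractable energy is
$$F_\varepsilon(\rho)=(1-\varepsilon)\,k_BT\,D(\rho\|\gamma)+\varepsilon W(\rho).$$

**Corollary 10.** *Assume that $H$ is not a multiple of the identity. There are $r,\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$ the regret of $F_\varepsilon$ is a monotone Bregman divergence on $U_r(\gamma)$ that is not proportional to information divergence.*

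*Proof.* By (1), $F_\varepsilon/\varepsilon$ has the form (5) up to an affine function, with $b_i=-E_i$ and $c=(1-\varepsilon)k_BT/\varepsilon$. This $b$ satisfies (4) and is not constant. Apply Theorems 9 and 4. ∎

The corollary does not contradict the formula $k_BT\,D(\rho\|\gamma)$ for the energy that can be extracted with an ideal heat bath. It shows that this formula cannot be deduced from sufficiency, or even from monotonicity, on a small neighborhood of equilibrium alone.

## 6. CONCLUSION

The characterization of information divergence by sufficiency needs neither pure states nor the whole state space. A ball of radius $n^{-(1/2+o(1))n}$ can be enough, and the exponent cannot be improved. Monotonicity characterizes information divergence on arbitrarily small balls around a faithful state exactly when the system is classical or the state is maximally mixed.

Two questions remain. We have no formula for the quantum critical radius at a general center. We have also not determined the least admissible $c$ in Theorem 9, or whether (4) is necessary when the spectrum contains a geometric progression.

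## Appendix

### Proof of Theorem 4

We begin with the classical functional equation.

**Lemma 11.** *If $D_F$ satisfies sufficiency on a classical domain $U$, then*
$$F(p)=\sum_i(c\,p_i\ln p_i-a_i\ln p_i+b_ip_i)$$
*for some $c,a,b$. The coefficients of such an expression are determined by its values on any subdomain.*

*Proof.* Extend $F$ to the open convex cone $V$ over $U$ so that it is homogeneous of degree one. The extension is continuous, and we differentiate it as a distribution. Put $\Delta_{ij}=\partial_i-\partial_j$ and $N=\sum_ip_i$.

Fix $i\ne j$. Let $\Phi_t$ be the channel that merges the letters $i,j$ and splits them again in the proportions $t,1-t$. Use as coordinates $t=p_i/(p_i+p_j)$ and the vector $w$ consisting of $p_i+p_j$ and the remaining $p_k$. The channel $\Phi_{t'}$ maps $(t,w)$ to $(t',w)$, and $\Phi_t$ maps it back. By Lemma 2 and homogeneity, $F(t',w)-F(t,w)$ is linear in $w$ on every coordinate box in $V$. Since $\partial_t=(p_i+p_j)\Delta_{ij}$, we obtain
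$$\partial_k\partial_l\Delta_{ij}F=0\qquad\text{for }k,l\notin\{i,j\},\tag{6}$$
where $k=l$ is allowed.

If $i,j,k,l$ are distinct, (6) shows that every partial derivative of $\Delta_{ij}\Delta_{kl}F$ vanishes. This distribution is therefore constant and homogeneous of degree $-1$, so it is zero. It follows that
$$G_i=\Delta_{ij}\Delta_{ik}F\qquad(i,j,k\text{ distinct})$$
does not depend on $j$ and $k$. For $n=3$ this is immediate. The identity
$$\Delta_{ij}\Delta_{ik}\Delta_{jk}=\partial_i^2\Delta_{jk}+\partial_j^2\Delta_{ki}+\partial_k^2\Delta_{ij}$$
and (6) give $\Delta_{jk}G_i=0$. Thus $L_i=\partial_jG_i$ does not depend on $j\ne i$. Moreover, $\partial_jL_i=\Delta_{ij}\partial_j^2\Delta_{ik}F=0$ for all $j\ne i$.

Suppose that a distribution on $V$ is homogeneous of degree $d$ and is annihilated by all $\partial_j$ with $j\ne i$. By Euler's identity its product with $p_i^{-d}$ has zero gradient, so it is a multiple of $p_i^d$. Applied to $L_i$, this gives $L_i=a_i/p_i^2$. Applied to $G_i-a_iN/p_i^2$, it gives
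$$G_i=c_i/p_i+a_iN/p_i^2.\tag{7}$$

The function $F_0=\sum_i(c_ip_i-a_iN)\ln(p_i/N)$ has the same derivatives (7). Hence $F-F_0$ is annihilated by all $\Delta_{ij}\Delta_{ik}$ with distinct indices, and also by $\Delta_{ij}^2=\Delta_{ij}\Delta_{ik}+\Delta_{ji}\Delta_{jk}$. Its Hessian along the simplex vanishes, so it is affine on $U$ and linear on $V$. Now (6) gives
$$0=\partial_k^2\Delta_{ij}F_0=(c_i-c_j)/N^2,$$
so all $c_i$ are equal. Finally, (7) determines $c$ and $a$ on any subdomain, and the remaining affine function determines $b$. ∎

We will also use the following property of the coefficients in (2):
$$f_i=f_k\quad\text{whenever }\lambda_i(\rho)=\lambda_k(\rho)\text{ for some }\rho\in U.\tag{8}$$
It allows us to ignore the ordering of eigenvalues locally. Suppose that (2) and (8) hold, that $\rho$ is close to $\rho_0\in U$, and that $\mu_1,\dots,\mu_n$ lists the eigenvalues of $\rho$ with each $\mu_i$ close to $\lambda_i(\rho_0)$. Then
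$$F(\rho)=\sum_if_i(\mu_i).\tag{9}$$

**Necessity of (2) and (8) in the quantum case.** For $X\in\mathfrak{su}(n)$, let $\xi_X$ be the vector field that generates $\rho\mapsto e^{tX}\rho e^{-tX}$. On a relatively compact subdomain, the difference quotients of $F$ along this flow are affine for small $t$, by Lemma 2. Their distributional limit $\xi_XF$ is therefore affine on $U$.

Thus the fields $\xi_X$ map the finite dimensional space spanned by $F$ and the affine functions into the subspace of affine functions. They form a semisimple Lie algebra, so by Weyl's theorem this subspace has an invariant complement. Every $\xi_X$ must annihilate that complement. After subtracting an affine function, we may therefore assume that $\xi_XF=0$ for all $X$.

Let $U^*$ be the set of states in $U$ with simple spectrum. Its complement in $U$ is closed and is a finite union of submanifolds of codimension at least three. Hence $U^*$ is dense and connected. Near a point of $U^*$ the fields $\xi_X$ span the directions in which the eigenvalues are constant, so $F$ is locally a function of the eigenvalues.

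Let $e$ be an eigenbasis of a state $\rho_0\in U$, ordered by decreasing eigenvalues. The states in $U$ that are diagonal in $e$ form a classical domain $U_e$, and Lemma 11 applies to it. If $\rho_0\in U^*$, this gives (2) near $\rho_0$. By uniqueness the coefficients are locally constant on $U^*$, and hence constant. By continuity, (2) holds on $U$.

For arbitrary $\rho_0\in U$, compare (2) with Lemma 11 on the strictly decreasing vectors in $U_e$. This gives
$$F(p)=\sum_if_i(p_i)\qquad\text{on all of }U_e.\tag{10}$$
If $\lambda_i(\rho_0)=\lambda_k(\rho_0)$, then (10) also holds for the basis with $e_i$ and $e_k$ exchanged. Uniqueness of the coefficients gives (8).

**Necessity of (A).** In the classical case, (2) with $b=0$ follows from Lemma 11 by discarding the affine part. In either case let $\lambda_I(\rho)=\lambda_K(\rho')=x$. If $x$ is $0$ or $1$, then $I=K$ by faithfulness.

Otherwise write $\rho=x\rho_1+(1-x)\rho_0$, where $\rho_1$ and $\rho_0$ are the normalized parts of $\rho$ with indices in $I$ and $I^c$. Decompose $\rho'$ in the same way using $K$. Measuring which part is present and preparing its counterpart converts the family $u\rho_1+(1-u)\rho_0$ into $u\rho_1'+(1-u)\rho_0'$, and conversely.

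For $u$ near $x$, Lemma 11 or (9) shows that $F$ on the first family equals
$$c\,u\ln u+c(1-u)\ln(1-u)-a(I)\ln u-a(I^c)\ln(1-u)$$
plus an affine function of $u$. By Lemma 2, $(a(I)-a(K))\ln\frac u{1-u}$ is affine near $x$. Hence $a(I)=a(K)$.

**Necessity of (B) in the quantum case.** Consider a type $(x,y)$. If $x=y$, every pair of this type has $b_i-b_k=0$ by (8). By symmetry we may therefore assume $x>y$.

A state as in Definition 3 has the form $(\eta_0\otimes\omega)\oplus\tau$ with $\eta_0=\operatorname{diag}(x,y)$. The summand $\tau$ is absent exactly when $x+y=1$. Let $\eta$ range over the Hermitian matrices of trace $x+y$ near $\eta_0$, and let $\mu>\nu$ be the eigenvalues of $\eta$. With $I=\{i_1,\dots,i_m\}$ and $K=\{k_1,\dots,k_m\}$, formula (9) gives
$$F((\eta\otimes\omega)\oplus\tau)=c\operatorname{tr}\eta\ln\eta-a(I)\ln\mu-a(K)\ln\nu+\mu\sum_s\omega_s(b_{i_s}-b_{k_s})+\text{const}.\tag{11}$$

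Any two such families with the same $(x,y)$ can be converted into each other by channels. One measures which summand is present, replaces $\omega$ in the first summand, and replaces $\tau$ in the second. By (A), the numbers $a(I)$ and $a(K)$ agree for the two families. The function $\mu$ is not affine in the off-diagonal entry of $\eta$. Lemma 2 therefore shows that $\sum_s\omega_s(b_{i_s}-b_{k_s})$ agrees as well.

By (9), formula (11) remains valid with the same indices when $\omega$ is replaced by any nearby probability vector. The sum is thus locally independent of $\omega$, so all the differences $b_{i_s}-b_{k_s}$ are equal. Their common value depends only on $(x,y)$, which proves (B).

**The converse.** Assume (2), (A) and (B). Then (8) holds, by (A) for singletons and by (B) for the pairs $(i,k)$ and $(k,i)$.

We use the following structure theorem [7, Thm. 1 and the paragraph after it]. Suppose that $\Phi$ is sufficient for $\{\rho,\sigma\}$, and that these states and their images are faithful. Put $\rho_t=(1-t)\sigma+t\rho$. Then, up to a fixed unitary equivalence on each side,
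$$\rho_t=\bigoplus_j\eta_j(t)\otimes\omega_j,\qquad\Phi\rho_t=\bigoplus_j\eta_j(t)\otimes\omega_j'.$$
Here the $\eta_j(t)$ are positive definite and affine in $t$, while $\omega_j$ and $\omega_j'$ are fixed faithful density matrices, possibly of different sizes. The classical case is covered by using diagonal matrices.

Suppose that $\rho,\sigma,\Phi\rho,\Phi\sigma\in U$. By convexity both segments lie in $U$. Let $\mu_{jq}(t)$ be the ordered eigenvalues of $\eta_j(t)$, and let $\omega_{js}$ be those of $\omega_j$. Fix $t_0\in[0,1]$ and choose a bijection $(j,q,s)\mapsto i(j,q,s)$ such that
$$\lambda_{i(j,q,s)}(\rho_{t_0})=\mu_{jq}(t_0)\,\omega_{js}.$$
By (9), for $t$ near $t_0$,
$$F(\rho_t)=\sum_{j,q}\big(c\,\mu_{jq}(t)\ln\mu_{jq}(t)-\alpha_{jq}\ln\mu_{jq}(t)+\beta_{jq}\,\mu_{jq}(t)\big)+\ell(t),$$
where
$$\alpha_{jq}=\sum_sa_{i(j,q,s)},\qquad\beta_{jq}=\sum_s\omega_{js}\big(b_{i(j,q,s)}-b_{i(j,1,s)}\big).$$
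The remainder $\ell(t)$ is a constant plus a linear combination of the traces $\operatorname{tr}\eta_j(t)$, so it is affine.

By (A), $\alpha_{jq}$ is determined by the number $\mu_{jq}(t_0)$. We have $\beta_{j1}=0$. For $q\ne1$, each pair $(i(j,q,s),i(j,1,s))$ has type $(\mu_{jq}(t_0),\mu_{j1}(t_0))$, so by (B) these two numbers determine $\beta_{jq}$.

The same calculation for $F(\Phi\rho_t)$ therefore yields the same coefficients $\alpha_{jq}$ and $\beta_{jq}$. Thus $F(\Phi\rho_t)-F(\rho_t)$ is locally affine on $[0,1]$, and hence affine. Lemma 2 gives sufficiency.

**The last assertion.** If $a=0$ and $b$ is constant, then clearly $D_F=cD$. Conversely, suppose that $D_F=c'D$ on a subdomain. As in Lemma 2, $F-c'\operatorname{tr}\rho\ln\rho$ is affine there. Restricting to diagonal states and using the uniqueness in Lemma 11 gives $c=c'$ and $a=0$.

In the quantum case we then have $\sum_ib_i\lambda_i(\rho)=\operatorname{tr}Y\rho$ on the subdomain, for some Hermitian $Y$. Unitary invariance of the left side shows that $Y$ commutes with an open set of states. Hence $Y$ is scalar, and $b$ is constant. ∎

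### Proof of Theorem 6

Write $\delta=\delta(\gamma)$, and note that $\delta>0$.

**Lower bound.** The vectors $x\in\{-1,0,1\}^n$ with $|\sum_ix_i\gamma_i|<2\delta$ do not span $\mathbb R^n$. Choose $a\ne0$ orthogonal to all of them, and let $r<\delta$.

The inequality $\|\lambda(\rho)-\lambda(\gamma)\|_1\le\|\rho-\gamma\|_1$, a consequence of Lidskii's theorem [13], gives $|\lambda_I(\rho)-\lambda_I(\gamma)|<r$ on $U_r(\gamma)$. If $\lambda_I(\rho)=\lambda_K(\rho')$ for two states in this ball, then $|\lambda_I(\gamma)-\lambda_K(\gamma)|<2\delta$, and so $a(I)=a(K)$. Thus (A) holds.

It remains to obtain a convex function. Put $J_i=[\gamma_i-r,\gamma_i+r]$. By the choice of $a$, we have $a_i=a_k$ if $J_i$ meets $J_k$, and $a_i=0$ if $0\in J_i$. Hence there is a smooth function $\psi$ on $\mathbb R$ that equals $-a_i\ln x$ on each $J_i$, read as zero when $a_i=0$.

For large $c$ the function $f(x)=cx\ln x+\psi(x)$ is convex on $[0,1]$, so $F(\rho)=\operatorname{tr}f(\rho)$ is convex on $\mathcal S$. On $U_r(\gamma)$ it has the form (2) with $b=0$ and $a\ne0$. By Theorem 4 the ball is not rigid.

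**Upper bound, classical case.** Let $r>\delta$, and let $a$ satisfy (A) on $U_r(\gamma)$. For a non-empty proper set $I$, the probability $\lambda_I(p)$ takes on this ball every value in $(0,1)$ at distance less than $r$ from $\lambda_I(\gamma)$. Therefore $a(I)=a(K)$ for all non-empty proper sets with $|\lambda_I(\gamma)-\lambda_K(\gamma)|<2r$.

Let $x$ be a row of a minimizing matrix $M$. If $x$ has entries of both signs, its positive and negative supports are such a pair of sets, so $\sum_ix_ia_i=0$. If its non-zero entries all have the same sign, then $\gamma_i<2r$ for every $i$ in its support. The sets $\{i,j\}$ and $\{j\}$ with $j\ne i$ then give $a_i=0$ for each such $i$. Hence $Ma=0$, so $a=0$ and the ball is rigid.

**Upper bound, quantum case.** Let $r>\delta$. Applying the classical result to the states that are diagonal in an eigenbasis of $\gamma$ gives $a=0$. It remains to show that $b$ is constant in the two stated cases. If $\gamma$ is maximally mixed, this follows from (8).

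Suppose that $\gamma$ has rank at most $n-3$. The ball contains a state whose three smallest eigenvalues coincide, so $b_{n-2}=b_{n-1}=b_n$. Let $i<k\le n-2$, and take a positive decreasing probability vector $q$ close to $(\gamma_1,\dots,\gamma_{n-2})$. For small $\varepsilon>0$, the normalization of $(q,\varepsilon q_i,\varepsilon q_k)$ is the ordered spectrum of a state in the ball. Thus $(i,k)$ and $(n-1,n)$ have a type in common, and (B) gives $b_i=b_k$. ∎

### Proof of Theorem 8

Monotonicity implies sufficiency, so (2) holds. By (10) it is enough to prove $a=0$ in the classical case. The Hessian of $F$ at $p$ is
$$g_p(v)=\sum_m(cp_m+a_m)(v_m/p_m)^2.$$
Choose distinct $i,j,k$, and define a tangent vector $v^\theta$ by
$$v_i^\theta=p_i(1+\theta p_j),\qquad v_j^\theta=p_j(1-\theta p_i),\qquad v_k^\theta=-p_i-p_j,$$
with all other entries zero. For $t=p_i/(p_i+p_j)$, the channel $\Phi_t$ from Lemma 11 fixes $p$ and maps $v^\theta$ to $v^0$.

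Expanding the monotonicity inequality to second order at $p$ gives $g_p(v^\theta)\ge g_p(v^0)$ for all real $\theta$. The derivative at $\theta=0$ is $2(a_ip_j-a_jp_i)$, and it must vanish. This holds for an open set of $p$, so $a_i=a_j=0$.

If a quantum domain contains the maximally mixed state, then $b$ is constant by (8). ∎

### Proof of Theorem 9

We will express the Hessians of $F$ at $\rho$ and at $\Phi\rho$ as the same positive mixture of monotone quadratic forms. The mixture may depend on both states. Put $\kappa_s(t)=1/(1-s+st)$, so that
$$\int_0^1\kappa_s(t)\,ds=\frac{\ln t}{t-1}.$$

**Lemma 12.** *Let $\Lambda\subset(0,\infty)$ be a compact interval, let $\phi$ be smooth on $(0,\infty)$, and let $m\ge1$. There is a constant $c_0$ such that for all $t_1,\dots,t_m\in\Lambda$, some continuous $h:[0,1]\to[-c_0,c_0]$ satisfies*
$$\int_0^1h(s)\kappa_s(t_j)\,ds=\phi(t_j)\qquad(j=1,\dots,m).$$

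*Proof.* We use divided differences, with repeated nodes allowed. For the kernel they are
$$u_j(s)=\kappa_s[t_1,\dots,t_j]=(-s)^{j-1}\prod_{l\le j}\kappa_s(t_l).$$
These $m$ functions vanish to different orders at $s=0$, so they are linearly independent. Their Gram matrix in $L^2[0,1]$ is therefore invertible at every point of the compact set $\Lambda^m$. It depends continuously on the nodes, so its inverse is uniformly bounded. The functions $u_j$ and the numbers $\phi[t_1,\dots,t_j]$ are also uniformly bounded.

Hence the equations $\int_0^1hu_j\,ds=\phi[t_1,\dots,t_j]$ have a uniformly bounded solution $h$ in the span of the $u_j$. Newton's interpolation formula turns them into the required equations. ∎

**Construction.** By (4) there is a smooth function $\beta$ on $(0,\infty)$ that equals $b_i-b_k$ in a neighborhood of $\gamma_i/\gamma_k$, for all $i,k$. It vanishes near $1$, so $\phi(t)=\beta(t)/(t-1)$ extends smoothly with $\phi(1)=0$. Condition (4) also gives $b_i=b_k$ when $\gamma_i=\gamma_k$. We can therefore choose $r$, independently of $c$, so small that the following hold on $U_r(\gamma)$.

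* All ratios $\lambda_i/\lambda_k$ lie in a fixed compact interval $\Lambda\subset(0,\infty)$.
* $\beta(\lambda_i/\lambda_k)=b_i-b_k$ for all $i,k$.
* $F(\rho)=\operatorname{tr}f(\rho)$, where $f$ is smooth and equals $cx\ln x+b_ix$ on $(\gamma_i-r,\gamma_i+r)$.

In particular $F$ is smooth. By the Daleckii–Krein formula [13], its Hessian in an eigenbasis of $\rho$ is
$$g_\rho(X)=\sum_{i,k}f'[\lambda_i,\lambda_k]\,|X_{ik}|^2=\sum_{i,k}\frac{|X_{ik}|^2}{\lambda_k}\left(c\int_0^1\kappa_s(\lambda_i/\lambda_k)\,ds+\phi(\lambda_i/\lambda_k)\right).$$

Take $c_0$ from Lemma 12 with $m=2n^2$, and let $c>c_0$. Suppose that $\rho$ and $\Phi\rho$ lie in $U_r(\gamma)$. Apply the lemma with all eigenvalue ratios of $\rho$ and of $\Phi\rho$ as nodes. We obtain a single function $h$ such that, for both $\tau=\rho$ and $\tau=\Phi\rho$ and for every Hermitian $X$,
$$g_\tau(X)=\int_0^1(c+h(s))\,Q_s(\tau,X)\,ds.\tag{12}$$
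Here, in an eigenbasis of $\tau$,
$$Q_s(\tau,X)=\sum_{i,k}\frac{|X_{ik}|^2}{s\lambda_i(\tau)+(1-s)\lambda_k(\tau)}.$$
The weight $c+h$ is positive. Taking $\Phi$ to be the identity shows that $F$ is strictly convex.

The forms $Q_s$ are known to be monotone [9, 10], and we recall the argument. Maximizing entry by entry over complex matrices $Z$ gives
$$Q_s(\tau,X)=\max_Z\big\{2\operatorname{Re}\operatorname{tr}Z^*X-s\operatorname{tr}\tau ZZ^*-(1-s)\operatorname{tr}\tau Z^*Z\big\}.$$
By the Schwarz inequality for the adjoint $\Phi^*$, the value of $Z$ for $(\Phi\rho,\Phi X)$ is at most the value of $\Phi^*(Z)$ for $(\rho,X)$. Hence $Q_s(\Phi\rho,\Phi X)\le Q_s(\rho,X)$, and (12) gives
$$g_{\Phi\rho}(\Phi X)\le g_\rho(X).\tag{13}$$

If $\rho,\sigma,\Phi\rho,\Phi\sigma$ lie in the ball, then so do the segment from $\sigma$ to $\rho$ and its image. Monotonicity now follows from (13) and Taylor's formula
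$$D_F(\rho,\sigma)=\int_0^1(1-t)\,g_{\sigma+t(\rho-\sigma)}(\rho-\sigma)\,dt.$$

**The converse.** By Theorems 4 and 8, a monotone regret on a ball around $\gamma$ is generated by a function (5) in which $b$ satisfies (B). Let $\gamma_i/\gamma_k=\gamma_j/\gamma_l$. If $\gamma_i=\gamma_k$ or $\gamma_i=\gamma_j$, then $b_i-b_k=b_j-b_l$ follows from (8).

Otherwise $\gamma_j\ne\gamma_l$ and $\gamma_k\ne\gamma_l$. Also $\gamma_i\ne\gamma_l$ and $\gamma_j\ne\gamma_k$, since either equality would give three distinct eigenvalues in geometric progression. The four indices are therefore distinct. The pairs $(i,k)$ and $(j,l)$ both have type $(\gamma_i+\gamma_j,\gamma_k+\gamma_l)$, and (B) gives (4). ∎
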